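# Restore Invariance: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Restore framework turns a Markov process into a sampler for a target distribution $\pi$ by killing it at a rate $k$ and respawning it through a kernel $\mu$. Its use in light transport rests on a theorem of Holl, Singh and Seidel, which asserts that an explicit choice of $k$ makes the generator $A$ satisfy $\pi Af=0$.

In this work, we replace their proof by the two-line identity $\pi Af=\operatorname{Cov}_\pi(k,\mu f)$. For state-independent $\mu$, the right-hand side vanishes. For state-dependent $\mu$, it need not: the theorem is false as printed, already on two states, and the identity tells exactly when its conclusion holds.

A short resolvent argument then shows that, whenever the conclusion holds, the process started from $\pi$ does not explode and keeps the law $\pi$. No core for $A$ and no local bound on $k$ are needed.

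## 1 Introduction

Rendering an image amounts to integrating over a high-dimensional space of light paths. Markov chain Monte Carlo (MCMC) does this with a process that leaves a target distribution $\pi$ invariant. Holl et al. [2025] build such a process from short *tours* of a local Markov process with generator $L$. Each tour is killed at rate $k$, and a Markov kernel $\mu$ selects the next starting point. The associated generator is

$$Af:=Lf+k\,(\mu f-f),\qquad f\in\mathcal D(A):=\mathcal D(L).\tag{1}$$

Their main result [Holl et al. 2025, supplement, Theorem A.1] concerns a target with a positive, unnormalized density $p$ with respect to a measure $\lambda$ that also dominates $\mu$. It assumes that $p\in\mathcal D(L^*)$, that $\lambda(\mu^*L^*p)=0$, and that

$$k=\frac{L^*p+c\,\mu^*p}{p}\ge0\tag{2}$$

for a constant $c\ge0$, where stars denote $\lambda$-adjoints. It concludes that $\pi Af=0$ for all $f\in\mathcal D(A)$.

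*Existing proofs and their limitations.* The published proof is a computation with adjoints whose last step treats $\mu f$ as a constant. This is justified when $\mu$ does not depend on the state, but not in general.

There is also a gap between the equation $\pi Af=0$ and invariance of the simulated process. The usual way to close it is to identify the full generator and a core for it. Wang et al. [2021, Remark 5] explain why this is difficult for unbounded $k$, and they treat two classes of local dynamics by separate arguments instead.

*Our approach.* **The theorem cannot be proved in its printed generality, because it is false for state-dependent $\mu$.** We prove its conclusion in every case in which it is true, and then strengthen it:

1. Under the hypotheses above, $\pi Af=\operatorname{Cov}_\pi(k,\mu f)$ (Theorem 4.2). This settles the state-independent case for arbitrary local dynamics.
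2. The covariance can be nonzero on two states, with Metropolis–Hastings local dynamics and any $c>0$ (Section 4.2).
3. For every $\pi$-integrable rate, the equation $\pi Af=0$ on $\mathcal D(L)$ already implies nonexplosion and invariance (Theorem 5.1). One argument serves all càdlàg local dynamics.

The rendering algorithms of Holl et al. use a state-independent $\mu$ and the same dynamics in every tour. Our counterexamples to invariance do not affect them.

*Outline of this work.* Section 2 reviews earlier results, and Section 3 fixes the setting. Section 4 contains the covariance identity and the counterexample. Section 5 passes from the generator to the process, and treats estimators and tour-dependent dynamics. Appendix A corrects the constant in the other theorem of Holl et al., a comparison of Dirichlet forms.

## 2 Related work

*The original Restore process.* Wang et al. [2021] introduced the process and the rate (2) for state-independent $\mu$. Their Section 3 verifies $\pi Af=0$ by a formal calculation, which Theorem 4.2 shortens and extends to kernels.

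They prove invariance for jump processes under a second-moment condition on the rates (their Theorem 22), and for symmetric diffusions under several analytic conditions (their Theorem 16). One of the latter, their Assumption 14, includes a generator form of the identity that we derive as (10). The tour formula of Section 5.1 is also due to them in their settings; see also McKimm et al. [2025].

*Concatenation.* Holl [2024] approaches invariance by constructing general concatenations, verifying their Markov property and identifying their generator. Our argument needs neither the Markov property nor the full generator of the concatenated process.

*Resolvent methods.* The tools of Section 5 are classical. The resolvent identity for a killed process is a form of the Feynman–Kac formula [Kac 1949]. Decomposing a resolvent at the jumps goes back at least to Kato [1954], and Tyran-Kamińska [2009] develops this for piecewise deterministic processes. Wang and Steinsaltz [2019] express the law of the exit point through the killed resolvent.

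*Countable state spaces.* For Markov chains, it is known that a probability solution of the stationary equations with finite mean jump rate is stationary; see Miller [1963] and Anderson et al. [2018]. Theorem 5.1 is an analogue with arbitrary Markovian motion between the jumps.

## 3 Operator-theoretic viewpoint

Let $(E,\mathcal E)$ be a measurable space and $\mathcal E_b$ the space of bounded measurable functions on it. For a measure $\eta$ and a kernel $K$, we write $\eta f:=\int f\,d\eta$ and $(\eta K)f:=\eta(Kf)$. The measure with density $g$ with respect to $\eta$ is $g\eta$. Thus $k\pi$ is a measure, while $\pi(k)$ is a number.

### 3.1 Generator and adjoint

The local dynamics are a time-homogeneous Markov process $Y$, started at $x$ under $\mathrm P_x$, with Markov semigroup $(\kappa_t)_{t\ge0}$. Its generator $Lf:=\lim_{t\downarrow0}(\kappa_tf-f)/t$ is defined for those $f\in\mathcal E_b$ for which the limit exists uniformly. We have $L1=0$. If $f\in\mathcal D(L)$, then $\kappa_tf\in\mathcal D(L)$ and $\frac{d}{dt}\kappa_tf=L\kappa_tf$ [Ethier and Kurtz 1986, Proposition 1.1.5].

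The target is $\pi=(p/p_\lambda)\lambda$, where $p_\lambda:=\lambda p\in(0,\infty)$. The hypothesis $p\in\mathcal D(L^*)$ says that the finite signed measure $\rho:=(L^*p/p_\lambda)\lambda$ satisfies

$$\pi Lf=\rho f\qquad\text{for all }f\in\mathcal D(L).\tag{3}$$

Likewise, $\mu^*p/p_\lambda$ is the density of $\pi\mu$. Hence (2) is the identity of finite measures

$$k\pi=\rho+c\,\pi\mu.\tag{4}$$

We will use (3) and (4), but not the densities themselves. The remaining hypothesis of Holl et al. always holds, since $\lambda(\mu^*L^*p)=\lambda(p\,L\mu1)=0$.

### 3.2 Path regularity

Theorem 4.2 requires nothing further. To construct the process, however, we need exit points. Wherever the process itself appears, $E$ is a separable metric space with its Borel $\sigma$-algebra, and $Y$ has càdlàg paths. Nonexplosive pure-jump processes on any measurable space are also admitted. For them, read "continuous function on $E$" as "measurable function on $E$".

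In this setting, $\mathcal D(L)$ *separates finite signed measures*. Indeed, for bounded continuous $f$, the averages $\varepsilon^{-2}\int_0^\varepsilon\!\int_0^\varepsilon\kappa_{s+t}f\,ds\,dt$ belong to $\mathcal D(L)$ and converge boundedly and pointwise to $f$ as $\varepsilon\downarrow0$.

### 3.3 Lifetime restriction

Let $k:E\to[0,\infty)$ be measurable, and let $\xi\sim\operatorname{Exp}(1)$ be independent of $Y$. Put

$$H_t:=\int_0^tk(Y_s)\,ds,\qquad\tau:=\inf\{t\ge0:H_t\ge\xi\}.$$

We allow $T:=\inf\{t:H_t=\infty\}$ to be finite. For $t\ne T$, we have $\mathrm P_x[\tau>t\mid Y]=e^{-H_t}$, and $H$ is locally absolutely continuous on $[0,T)$. Therefore

$$\mathrm P_x[\tau\in dt\mid Y]\ \ge\ k(Y_t)e^{-H_t}\,dt,\tag{5}$$

the only possible excess being an atom at $T$. For $\alpha>0$, the resolvents of the free and the killed process are

$$R_\alpha f:=\int_0^\infty e^{-\alpha t}\kappa_tf\,dt,$$

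$$V_\alpha f(x):=\mathrm E_x\int_0^\tau e^{-\alpha t}f(Y_t)\,dt=\mathrm E_x\int_0^\infty e^{-\alpha t-H_t}f(Y_t)\,dt.$$

## 4 The Restore framework

*Core idea.* Run a copy $Y^1$ of $Y$ until its lifetime $\tau_1$. If $\tau_1<\infty$, draw a point from $\mu(Y^1_{\tau_1-},\cdot)$, with the convention $Y_{0-}:=Y_0$. Start a fresh copy $Y^2$ there, with a fresh clock, and continue in the same way. Put $\sigma_i:=\tau_1+\dots+\tau_i$ and $\sigma_\infty:=\lim_i\sigma_i$.

**Definition 4.1.** The process $X_t:=Y^i_{t-\sigma_{i-1}}$ for $t\in[\sigma_{i-1},\sigma_i)$ is the **Restore process with local dynamics $Y$, global dynamics $\mu$ and killing rate $k$**. It is defined up to the **explosion time** $\sigma_\infty$.

### 4.1 Ensuring invariance

The following is the corrected form of the theorem of Holl et al.

**Theorem 4.2.** *If (3) and (4) hold, then*

$$\pi Af=\operatorname{Cov}_\pi(k,\mu f)\qquad\text{for all }f\in\mathcal D(L).\tag{6}$$

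*In particular, if $\mu$ is state-independent, then $\pi Af=0$ for all $f\in\mathcal D(L)$.*

*Proof.* By (3) and (4), $\pi(kf)=\pi Lf+c\,\pi(\mu f)$. Taking $f=1$ gives $c=\pi(k)$. Hence

$$\pi Af=\pi(k\,\mu f)+\pi Lf-\pi(kf)=\pi(k\,\mu f)-\pi(k)\,\pi(\mu f).$$

If $\mu$ is state-independent, then $\mu f$ is constant and this vanishes. ∎

*Invariant local dynamics.* Suppose that $\rho=0$. Then (6) reads $\pi Af=c\,(\pi\mu^2-\pi\mu)f$. In the setting of Section 3.2 and for $c>0$, the rate (2) therefore gives $\pi A=0$ exactly when $\pi\mu^2=\pi\mu$.

If this fails, a different rate is needed. For any $\pi$-integrable $k$, (1) gives $\pi Af=(k\pi)\mu f-(k\pi)f$. So the rates with $\pi A=0$ are those for which $k\pi$ is an invariant measure of $\mu$.

### 4.2 Example

Let $E=\{1,2\}$, let $\lambda$ be counting measure, and take $p=(1,2)$, so that $\pi=(\tfrac13,\tfrac23)$. Let $\mu$ exchange the two states. Let $Y$ jump from $1$ to $2$ at rate $1$ and back at rate $\tfrac12$. This is the continuous-time embedding of the Metropolis–Hastings chain that always proposes the other state, so $L^*p=0$.

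Since $\mu^*p=(2,1)$, formula (2) gives $k=(2c,\tfrac c2)$. All hypotheses of Holl et al. hold, and $k$ is strictly positive for $c>0$. However, for $f=1_{\{2\}}$ we have $\mu f=1_{\{1\}}$ and

$$\pi Af=\frac{2c}3-\frac c3=\frac c3\ne0.$$

The failure is also visible in the process. For $c=1$, it jumps from $1$ to $2$ at rate $3$ and back at rate $1$. Its invariant distribution is $(\tfrac14,\tfrac34)$. The rate $k=(2,1)$, which makes $k\pi$ uniform, gives the intended target instead.

## 5 Invariance of the Restore process

We now show that the generator equation on $\mathcal D(L)$ suffices for invariance. The idea is that, after discounting, a tour started from $\alpha\pi+\nu$ occupies $\pi$ and respawns with $\nu$, where $\nu:=(k\pi)\mu$. The two copies of $\nu$ then cancel.

**Theorem 5.1.** *Assume the setting of Section 3.2, and let (3) hold for a finite signed measure $\rho$. Let $\mu$ be any Markov kernel, and let $k\ge0$ satisfy $\pi(k)<\infty$. If $\pi Af=0$ for all $f\in\mathcal D(L)$, then the Restore process started from $\pi$ has $\sigma_\infty=\infty$ almost surely, and $X_t\sim\pi$ for every $t\ge0$.*

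*In particular, this holds for the rate (2) whenever $\mu$ is state-independent.*

*Proof.* The measure $\nu:=(k\pi)\mu$ is finite, and $\pi Af=(\rho+\nu-k\pi)f$. Since $\mathcal D(L)$ separates measures,

$$k\pi-\rho=\nu.\tag{7}$$

Fix $\alpha>0$ and omit it from the notation for resolvents.

*One tour.* For $f\in\mathcal D(L)$, (3) gives $\frac d{dt}\bigl(e^{-\alpha t}\pi\kappa_tf\bigr)=-e^{-\alpha t}(\alpha\pi-\rho)\kappa_tf$. Integrating over $t\ge0$ and using separation again,

$$(\alpha\pi-\rho)R=\pi.\tag{8}$$

For a bounded rate $k$, we have $1-e^{-H_t}=\int_0^tk(Y_s)e^{-(H_t-H_s)}\,ds$. Multiply by $e^{-\alpha t}f(Y_t)$ with $f\in\mathcal E_b$, integrate over $t$, and take expectations. The Markov property of $Y$ at time $s$ yields $Rf=Vf+R(kVf)$. By (8),

$$\pi f=(\alpha\pi-\rho)Vf+\pi(kVf).\tag{9}$$

We have not used (7) here, so (9) holds for each truncated rate $k\wedge n$. As $n\to\infty$, the corresponding functions $Vf$ converge pointwise and are bounded by $\|f\|_\infty/\alpha$. Since $\pi(k)<\infty$, dominated convergence gives (9) for $k$ itself. By (7), it reads

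$$(\alpha\pi+\nu)V=\pi.\tag{10}$$

*All tours.* Let $Uf(x):=\mathrm E_x\int_0^{\sigma_\infty}e^{-\alpha t}f(X_t)\,dt$, and let $f\in\mathcal E_b$ be nonnegative. Split the integral at the end of the first tour. By (5), and because $Y_{t-}=Y_t$ for all but countably many $t$,

$$Uf(x)=Vf(x)+\mathrm E_x\bigl[e^{-\alpha\tau}(\mu Uf)(Y_{\tau-});\,\tau<\infty\bigr]\ \ge\ V(f+k\,\mu Uf)(x).$$

Integrating against $\alpha\pi+\nu$ and using (10), we obtain

$$\alpha\pi Uf+\nu Uf\ \ge\ \pi f+\nu Uf.$$

The term $\nu Uf$ is finite, so $\alpha\pi U\ge\pi$. The measure $\alpha\pi U$ has mass at most one, so $\alpha\pi U=\pi$.

For bounded continuous $f$, the bounded right-continuous function $t\mapsto\mathrm E_\pi[f(X_t);\,t<\sigma_\infty]$ thus has Laplace transform $\pi f/\alpha$ for every $\alpha>0$. By uniqueness of Laplace transforms, it equals $\pi f$ for all $t$. The choice $f=1$ gives nonexplosion, and general $f$ gives $X_t\sim\pi$. ∎

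### 5.1 Estimation

Identity (10) also justifies the estimators, without an ergodicity assumption.

**Corollary 5.2.** *Assume (3) and (4), with $\mu$ state-independent and $k>0$. Then*

$$c\,\mathrm E_\mu\int_0^\tau f(Y_t)\,dt=\pi f\qquad\text{for all }f\in L^1(\pi).\tag{11}$$

*In particular, $\mathrm E_\mu[\tau]=1/c$.*

*Proof.* Here $\nu=c\mu$, so (10) says that $\pi-c\mu V_\alpha=\alpha\pi V_\alpha$. As $\alpha\downarrow0$, these measures decrease to $\eta:=\pi-c\mu V_0$, where $V_0$ is the undiscounted kernel, and $0\le\eta\le\pi$. By (5), $V_\alpha k\le1$. Hence $\eta(k)\le\alpha$ for every $\alpha>0$. Since $k>0$, it follows that $\eta=0$. ∎

Tours spawned from $\mu$ are independent and identically distributed. The strong law of large numbers therefore gives $\sigma_j^{-1}\int_0^{\sigma_j}f(X_t)\,dt\to\pi f$ almost surely for the process started from $\mu$.

### 5.2 Families of local dynamics

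Holl et al. also assert invariance when the $i$th tour has its own data $L_i,\mu_i,c_i$. We consider state-independent $\mu_i$ and constants $c_i>0$. We index them so that a transfer into tour $i$ uses $\mu_i$, and $k_i\pi=\rho_i+c_i\mu_i$.

*A fixed schedule need not preserve $\pi$.* Take $E$, $\pi$ and $L_i=L$ from Section 4.2, and let every $\mu_i$ be the uniform distribution $\mu$. Then $k_i=c_iw$ with $w=(\tfrac32,\tfrac34)$. Choose $c_1=1$ and $c_i=2$ for $i\ge2$, and start from $\pi$.

Put $Bf:=w(\mu f-f)$, so that $\pi L=\pi B=0$. Let $m_t$ be the law of $X_t$, and let $a_t:=\mathrm P_\pi[X_t\in\cdot\,,\,t<\tau_1]$. The forward equations are

$$m_t'=m_t(L+2B)-a_tB,\qquad a_t'=a_tL-wa_t,\qquad m_0=a_0=\pi.$$

They give $m_0'=0$ and $a_0'=-\mu$, hence $m_0''=\mu B$. Since $\mu B1_{\{2\}}=\tfrac3{16}$, the law of $X_t$ is not constant.

*What remains true.* Suppose that every $k_i>0$ and that the first tour starts from $\mu_1$. Then (11) applies to each tour separately. So $\frac1j\sum_{i=1}^jc_i\int_0^{\tau_i}f(Y^i_t)\,dt$ is an unbiased estimator of $\pi f$ for an arbitrary family.

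If $n$ types of tour are used cyclically, invariance is recovered by starting from $\pi$ with an independent random type. Choose type $i$ with probability $\gamma/c_i$, where $\gamma$ normalizes these weights. To verify the claim, adjoin the type to the state and take the target $\bar\pi:=\sum_i(\gamma/c_i)\,\pi\otimes\delta_i$ on $E\times\mathbb Z/n\mathbb Z$. For $f=(f_i)$ with $f_i\in\mathcal D(L_i)$,

$$\bar\pi Af=\sum_i\frac\gamma{c_i}\bigl(\rho_if_i-\pi(k_if_i)+c_i\,\mu_{i+1}f_{i+1}\bigr)=\gamma\sum_i(\mu_{i+1}f_{i+1}-\mu_if_i)=0.$$

Theorem 5.1 now gives $X_t\sim\pi$ for all $t$.

## 6 Conclusion

The invariance theorem for the Restore framework reduces to the vanishing of a covariance. This is automatic for state-independent global dynamics, and it is a real restriction otherwise. When the covariance vanishes, one resolvent identity and one cancellation give nonexplosion and invariance of the simulated process.

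## A Comparison of Dirichlet forms

Let $K_0$ be a $\pi$-invariant Markov kernel. Let $K_1$ be the Metropolis–Hastings kernel whose proposal is the state-independent distribution $\mu=u\lambda$. For $\ell\in[0,1]$, put $K_\ell:=(1-\ell)K_0+\ell K_1$. This is the form of the baseline used in the proof of Holl et al. [2025, supplement, Theorem B.1]. It agrees with Metropolis–Hastings for the mixture proposal when, for example, $u$ is constant and the local proposal is symmetric.

Take $L=K_0-\mathrm{id}$ and $k\pi=c\mu$, and define

$$\mathcal F_\ell(f):=\pi\bigl(f\,(f-K_\ell f)\bigr),\qquad\mathcal F(f):=-\pi(f\,Af)=\mathcal F_0(f)+c\operatorname{Var}_\mu f.$$

Holl et al. state that $\mathcal F\ge\mathcal F_\ell$ when $c\ge\ell/(2p_\lambda)$. However, on two states with $p_\lambda=1$, $\mu=\pi$ and $K_0=\mathrm{id}$, we have $\mathcal F-\mathcal F_\ell=(c-\ell)\operatorname{Var}_\pi$. So their condition is insufficient, and the following threshold cannot be lowered in general.

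**Proposition A.1.** *If $c\ge\ell$, then $\mathcal F(f)\ge\mathcal F_\ell(f)$ for all $f\in\mathcal E_b$.*

*Proof.* We have $\mathcal F-\mathcal F_\ell=\ell\mathcal F_0+c\operatorname{Var}_\mu-\ell\mathcal F_1$ and $\mathcal F_0\ge0$. It therefore suffices to show $\mathcal F_1\le\operatorname{Var}_\mu$. This is a version of the familiar comparison between the independence sampler and importance sampling; cf. Liu [1996].

Both sides ignore additive constants, so let $\mu f=0$. Put $v:=p/(p_\lambda u)$ on $\{u>0\}$, so that $\mu v\le1$. Using $v(x)\wedge v(y)=\int_0^\infty1_{\{v(x)>s\}}1_{\{v(y)>s\}}\,ds$, we obtain

$$\begin{aligned}\mathcal F_1(f)&=\frac12\iint\bigl(v(x)\wedge v(y)\bigr)\bigl(f(x)-f(y)\bigr)^2\,\mu(dx)\,\mu(dy)\\&=\iint\bigl(v(x)\wedge v(y)\bigr)f(x)^2\,\mu(dx)\,\mu(dy)-\int_0^\infty\bigl(\mu(f1_{\{v>s\}})\bigr)^2\,ds\\&\le\mu(v)\,\mu(f^2)\le\operatorname{Var}_\mu f.\qquad∎\end{aligned}$$
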